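# The Exact Gain Threshold for Local Tracking of the Heat Equation under Discontinuous Integral Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat equation is considered under collocated PI boundary feedback whose integrator is also driven by a relay of gain $\lambda_3$. This law was proposed for rejecting matched disturbances with rate bound $L$ under the condition $\lambda_3>L$. That condition is shown to be insufficient, and the exact threshold for local stability is determined. It is $\lambda_3=\kappa_*L$, where $\kappa_*\approx1.2814$ is a ratio of two values of an alternating Hurwitz zeta function. The constant does not depend on the diffusivity, the rod length or the positive PI gains. Below the threshold, admissible disturbances sustain periodic errors arbitrarily close to the origin. Above it, every solution with a sufficiently small initial error reaches the sliding mode in finite time and decays exponentially. For a semi-infinite rod without PI terms, finite-time sliding above the threshold is obtained after a bounded input history of any size. The proof rests on a Lyapunov functional fitted to the worst-case oscillation.

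## I. INTRODUCTION

An unknown heat flux at the actuated end of a rod is a basic obstacle to temperature tracking. Sliding modes can reject such a flux exactly, and placing the relay behind an integrator keeps the applied control continuous.

In [2], this is achieved by a twisting algorithm that uses the boundary temperature and its time derivative. The designs in [3], [4] use a weighted spatial average of the state, so that the sliding variable has an integer relative degree.

Gutiérrez-Oribio, Orlov, Stefanou and Plestan [1] proposed a simpler law, which reads the boundary temperature alone. It consists of PI feedback and the integral of a relay with gain $\lambda_3$. Their Theorem 3 asserts global exponential stability when the PI gains are large enough and $\lambda_3$ exceeds the bound $L$ on the disturbance rate.

From the relay to the sensor, however, this loop has relative degree $3/2$. Relay loops of fractional relative degree have been studied by frequency methods [5]. Sufficient gain conditions have also been given for fractional integrators whose memory is reset at zero crossings [6]. Exact gain conditions are known for planar algorithms such as super-twisting [7], where one extremal trajectory encloses all the others. A rod remembers all its previous oscillations, so the planar argument does not apply, and no exact condition appears to be known.

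In this paper, the exact condition for local stability is found. A disturbance that opposes the relay during most of each half-cycle, and assists it near the end, sustains an oscillation whenever $\lambda_3<\kappa_*L$. The main task is to show that no other disturbance does better, including aperiodic ones and those that produce accumulating switchings. For the finite rod, the resulting convergence theorem is local, and the case $\lambda_3=\kappa_*L$ is not decided.

Section II states the problem. The oscillation is constructed in Section III. The Lyapunov functional is designed in Section IV and applied in Section V. Section VI concludes.

**Notation:** The map $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}0=[-1,1]$, and $\|\cdot\|$ is the $L_2$ norm. The letters $c,C$ denote positive constants that may change between occurrences. For functions of $\xi>0$, set $p=e^{-\xi}$ and

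$$\langle F\rangle=\frac1{2\sqrt\pi}\int_0^\infty F(\xi)\,\xi^{-3/2}d\xi .$$

Then $\langle1-e^{-\xi t}\rangle=\sqrt t$ and $\langle F(\tau\xi)\rangle=\sqrt\tau\langle F\rangle$. The integral of order $3/2$ is

$$Iv(t)=\frac2{\sqrt\pi}\int_0^t\sqrt{t-s}\,v(s)\,ds,$$

and its inverse is denoted by $\partial^{3/2}$. For signals vanishing at negative times, $\partial^{3/2}\sigma=\partial^{1/2}\dot\sigma$, where Marchaud's formula [10] gives

$$\partial^{1/2}f(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{f(t)-f(t-s)}{s^{3/2}}\,ds .$$

## II. PROBLEM STATEMENT

Let $\tilde u$ be the deviation of the temperature from the planned trajectory, and let $\sigma(t)=\tilde u(D,t)$. The closed loop of [1] is

$$\begin{aligned}
&\tilde u_t=d\tilde u_{xx},\qquad \tilde u_x(0,t)=0,\qquad \tilde u_x(D,t)=-\tfrac{\lambda_1}{D_n}\sigma+\delta,\\
&\dot\delta=-\lambda_2\sigma+w,\qquad w\in-\lambda_3\operatorname{Sign}\sigma+\dot\varphi,\qquad|\dot\varphi|\le L .
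\end{aligned}\tag{1}$$

Here $\varphi$ is the disturbance, $\delta$ is the sum of $\varphi$ and the integrator state, and $\tilde u(0,t)$ is the output tracking error. The parameters $d,D,D_n$ and all three gains are positive. The state is measured by

$$\Gamma(t)=\big(\|\tilde u(\cdot,t)\|^2+\delta^2(t)\big)^{1/2}.$$

A solution is a mild solution of the linear equations in (1), driven by a measurable $w$ that satisfies the inclusion almost everywhere. Uniqueness is not assumed, and the convergence results apply to every solution. The objective is to find the ratios $\lambda_3/L$ for which the origin is locally asymptotically stable, uniformly over the disturbances.

Rescaling space, time and $\delta$ preserves $\lambda_3/L$. The proofs are therefore given for $d=D=D_n=1$.

Two linear facts are needed. First, for $w=0$ the system is defined by a closed sectorial form and has compact resolvent. The energy $\frac12(\|\tilde u\|^2+\delta^2/\lambda_2)$ has derivative $-\|\tilde u_x\|^2-\lambda_1\sigma^2$, which excludes eigenvalues in the closed right half-plane. Hence the semigroup is analytic and exponentially stable.

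Second, the response from rest satisfies $\hat w=(s^{3/2}\tanh\sqrt s+\lambda_1s+\lambda_2)\hat\sigma$, that is,

$$w=\partial^{3/2}\sigma+\lambda_1\dot\sigma+\lambda_2\sigma+k_0*\sigma,\tag{2}$$

where

$$k_0(t)=\frac{d^2}{dt^2}\Big[\frac2{\sqrt{\pi t}}\sum_{n\ge1}(-1)^ne^{-n^2/t}\Big].$$

This kernel is flat at zero and is $O(t^{-5/2})$ at infinity by Poisson summation, so it is integrable. Relation (2) is a Volterra equation of the second kind for $\partial^{3/2}\sigma$, which is therefore locally bounded whenever $w$ is.

## III. WORST-CASE OSCILLATION

For $t\ge0$, define

$$K(t)=\Big\langle\frac12-\frac{e^{-\xi t}}{1+p}\Big\rangle .$$

Then $K(t)+K(t+1)=\sqrt t$, and $K'$ is positive, decreasing and convex. Since $K(0)=-K(1)$, there is a unique zero $\alpha_*\in(0,1)$. Set

$$\kappa_*=\frac{\int_0^1|K|}{\int_0^1K},\qquad\rho=\frac{\kappa_*+1}{\kappa_*-1},\qquad\beta=\rho-1,\qquad M=1+\beta\alpha_* .\tag{3}$$

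For $\alpha\in[0,1]$, let $m_\alpha$ equal $\rho$ on $(0,\alpha)$, $1$ on $(\alpha,1)$ and zero elsewhere. Write $m_*=m_{\alpha_*}$. By (3),

$$\int_0^1Km_*=0,\qquad\int_0^1m_*=M .\tag{4}$$

To evaluate the constants, let

$$S_\nu(t)=2^\nu\big[\zeta(-\nu,\tfrac t2)-\zeta(-\nu,\tfrac{t+1}2)\big]$$

be the Abel sum of $\sum_{n\ge0}(-1)^n(t+n)^\nu$. Then $K=S_{1/2}$ and $S_\nu'=\nu S_{\nu-1}$. Also $S_\nu(1)=-S_\nu(0)$ for $\nu>0$. The only special-function values used below are

$$\begin{gathered}
\alpha_*\approx0.18836,\qquad K(1)\approx0.38010,\qquad K'(1)\approx0.30245,\\
S_{3/2}(0)\approx-0.118681,\qquad S_{3/2}(\alpha_*)\approx-0.152078,\\
S_{5/2}(0)\approx0.08784,\qquad S_{5/2}(\alpha_*)\approx0.02084 .
\end{gathered}$$

They can be checked by summing four terms and applying Euler–Boole summation to the rest. In particular,

$$\kappa_*=\frac{S_{3/2}(\alpha_*)}{S_{3/2}(0)}\approx1.2814,\qquad\rho\approx8.107,\qquad M\approx2.3387 .$$

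The following construction uses the periodic response to a switching input, as in Tsypkin's method [8].

**Theorem 1.** *Let $\lambda_3<\kappa_*L$, and let $\lambda_1,\lambda_2>0$ be arbitrary. For every sufficiently small $T>0$, there is a disturbance with $|\dot\varphi|\le L$ for which (1) has a $2T$-periodic solution with $\sup_t\Gamma(t)=O(T)$ and $\tilde u(0,\cdot)\not\equiv0$. Thus there is no neighbourhood of the origin from which solutions converge for all admissible disturbances.*

*Proof.* Let $v_*(t)=-m_*(1-t)$ on $(0,1)$, extended by $v_*(t+1)=-v_*(t)$, and set

$$\sigma_*(t)=\frac2{\sqrt\pi}\int_0^1K(s)v_*(t-s)\,ds .$$

For odd $n$, the definition of $K$ gives $\int_0^1K(s)e^{-i\pi ns}ds=\frac{\sqrt\pi}2(i\pi n)^{-3/2}$. Hence $\partial^{3/2}\sigma_*=v_*$ in the sense of Fourier series. By (4), $\sigma_*(0)=\sigma_*(1)=0$. Summing over the jumps of $v_*$ yields

$$\frac{\sqrt\pi}2\dot\sigma_*(t)=-(\rho+1)K(t)+\begin{cases}\beta K(t+\alpha_*),&0<t<1-\alpha_*,\\-\beta K(t-1+\alpha_*),&1-\alpha_*<t<1.\end{cases}$$

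This function is continuous, and it is strictly decreasing because $K'$ is positive and decreasing. Therefore $\sigma_*>0$ on $(0,1)$.

Take $a=2\lambda_3/(\rho+1)$ and $\sigma(t)=aT^{3/2}\sigma_*(t/T)$. Let $\tilde u$ be the periodic solution of the heat equation with $\tilde u_x(0,t)=0$ and $\tilde u(1,t)=\sigma(t)$. Put $\delta=\tilde u_x(1,\cdot)+\lambda_1\sigma$. Relation (2) holds for each Fourier mode, so, uniformly in $t$,

$$w:=\dot\delta+\lambda_2\sigma=av_*(t/T)+O(\sqrt T).$$

Define $\dot\varphi=w+\lambda_3\operatorname{sign}\sigma$. Since $|\lambda_3-am_*|=\lambda_3/\kappa_*<L$ on $(0,1)$, this disturbance is admissible for small $T$.

The maximum principle gives $\tilde u=O(T^{3/2})$. Also $\delta=O(T)$, because $\delta$ is antiperiodic with a bounded derivative. Finally, the Fourier coefficients of $\tilde u(0,\cdot)$ are those of $\sigma$ divided by $\cosh\sqrt{i\pi n/T}$, so they do not all vanish. ∎

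*Remark 1.* Theorem 3 of [1] thus fails for $L<\lambda_3<\kappa_*L$. Its proof bounds a term $-c\sigma\delta$ from above by $-\frac c2(\sigma^2+\delta^2)$, which reverses Young's inequality. The simulation in [1] has $\lambda_3=2.5$ and $L=2.01$. These values lie in the above range, so that gain does not cover the whole disturbance class.

*Remark 2.* Suppose that $d$ in (1) may vary measurably in time within $[d_m,d_M]$, where $d_M/d_m>\rho$. Then small periodic errors exist for *all* gains, even with $\varphi=0$. To see this, use $\int d\,dt$ as the time variable in the construction. The last equation of (1) then requires $d=\lambda_3/(a|v_*|)+O(\sqrt T)$, which lies in $[d_m,d_M]$ for a suitable $a$ and small $T$.

## IV. LYAPUNOV FUNCTIONAL DESIGN

The principal part of (2) is analysed first. Let $\sigma=Iv$, where $v$ is bounded and vanishes for $t<0$. This is the boundary temperature of a semi-infinite rod that receives the flux $\int_0^tv$. For $\varepsilon>0$, the input is called *$\varepsilon$-admissible* on an interval if, almost everywhere there,

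$$|v|\le\rho-\varepsilon,\qquad v\sigma\le-(1+\varepsilon)|\sigma| .\tag{5}$$

The condition $\lambda_3>\kappa_*L$ is equivalent to $\lambda_3+L<\rho(\lambda_3-L)$. It therefore gives (5) for the perturbed relay, once the state is multiplied by a suitable constant. An *excursion* is a maximal open interval on which $\sigma\ne0$.

### A. The functional

The memory is described by the diffusive representation [9]

$$z(\xi,t)=\int_0^te^{-\xi(t-s)}v(s)\,ds,\qquad z_0(t)=z(0,t),$$

for which

$$\dot z=-\xi z+v,\qquad\tfrac{\sqrt\pi}2\sigma=\langle z_0-z\rangle,\qquad\tfrac{\sqrt\pi}2\dot\sigma=\langle\xi z\rangle .\tag{6}$$

Introduce

$$\Phi(\xi)=\frac1M\int_0^1e^{-\xi t}m_*(t)\,dt,\qquad R=\frac1\Phi,\qquad\psi=\Big\langle\frac{\xi|\Phi'|}{(1+p)^2}\Big\rangle .$$

The Lyapunov functional is

$$\begin{aligned}
V_\tau&=\big\langle(R(\tau\xi)-1)z^2+(z_0-z)^2\big\rangle,\\
V&=\max_{\tau\ge0}\big[V_\tau-\tfrac25M^2\psi\,\tau^{5/2}\big].
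\end{aligned}\tag{7}$$

A maximizer $\tau$ plays the role of the time scale of the present state. The weight $R$ and the constant $\psi$ are chosen so that nothing is lost in the estimates along the oscillation $\sigma_*$.

On bounded time intervals, $|z|\le C/(1+\xi)$ and $|z_0-z|\le C\xi$. Since $R$ grows linearly, $V$ is finite and locally Lipschitz in $t$. Also $V\ge V_0\ge0$.

Expanding $(1+p)^{-2}$ and integrating gives $M\psi=\beta H(\alpha_*)+H(1)-\rho H(0)$, where

$$H(t)=t(1-t)S_{1/2}(t)+\tfrac{5t-2}3S_{3/2}(t)-\tfrac23S_{5/2}(t).$$

Hence $\psi\approx0.1253$. Only $0.125<\psi<0.126$ is used below.

Next, $\langle\xi\Phi\rangle=(1+\beta\sqrt{\alpha_*})/M<1.747$. By (4), $\langle2\Phi/(1+p)-1\rangle=0$, so

$$\langle\Phi\tanh(\xi/2)\rangle=\langle1-\Phi\rangle=\frac{2(1+\beta\alpha_*^{3/2})}{3M}<0.451 .$$

With $\Theta(\tau)=\langle\Phi(\tau\xi)\tanh(\xi/2)\rangle$, it follows that

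$$\langle\xi\Phi(\tau\xi)\rangle\le\frac{1.747}{\sqrt\tau},\qquad\Theta(\tau)\le\frac{0.874}{\sqrt\tau},\qquad\Theta(\tau)\le0.451\ \text{ for }\tau\ge1 .\tag{8}$$

**Lemma 1.** *On $[0,\infty)$, one has $R'\le0.268R$, $\ 0<\inf R'\le R'\le M/\rho$, and $\xi R''\le R'/3$.*

*Proof.* The ratio $R'/R$ is the mean of $t$ under the weight $e^{-\xi t}m_*(t)$. It is largest at $\xi=0$, where it equals $(1+\beta\alpha_*^2)/(2M)<0.268$. The function $R'$ is positive and continuous and tends to $M/\rho$, so $\inf R'>0$.

The bound $R'\le M/\rho$ says that $k=m_**m_*-\rho tm_*$ has a nonnegative Laplace transform. This function vanishes outside three intervals:

| Interval | $k(t)$ | Integral | Centroid |
|---|---|---|---|
| $(\alpha_*,2\alpha_*)$ | $\beta\rho(2\alpha_*-t)$ | $1.022$ | $t_a\approx0.251$ |
| $(2\alpha_*,1)$ | $-\beta(t-2\alpha_*)$ | $-1.381$ | $0.792$ |
| $(1,2)$ | $2\beta(1+\alpha_*-t)_++2-t$ | $0.752$ | $t_b\approx1.243$ |

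Apply Jensen's inequality to the two positive pieces. On the negative piece, bound $e^{-\xi t}$ by its chord over $[t_a,t_b]$. The transform is then at least $0.39e^{-\xi t_a}-0.01e^{-\xi t_b}>0$.

The last inequality is equivalent to $2\xi\Phi'^2/\Phi\le\xi\Phi''-\Phi'/3$. This property is preserved by dilations and, by the Cauchy–Schwarz inequality, by positive combinations. It thus suffices to check it for $(1-e^{-\xi})/\xi$, where it reads

$$(e^\xi-1)(e^\xi-1-\xi)-3\xi\big[\xi(e^\xi+1)-2(e^\xi-1)\big]\ge0 .$$

The left side equals $\sum_{n\ge3}[2^n-2-n-3n(n-3)]\xi^n/n!$, and its coefficients are positive for $n\ge6$. The terms $n=3,4,5,7$ add up to

$$\frac{\xi^3}{144}\big[(\xi^2-4)^2+2(\xi-3)^2+38\big]\ge0.\qquad∎$$

### B. Two-level inputs

For $\alpha\in[0,1]$, set

$$\theta=\frac{1+\beta\alpha}M\in\Big[\theta_0,\frac\rho M\Big],\qquad\theta_0=\frac1M,\qquad y=\Big|1-\frac1\theta\Big| .$$

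Here $\theta_0\approx0.4276$ and $\rho/M\approx3.4665$. Define

$$\begin{gathered}
f=\frac1{M\theta}\int_0^1e^{-\xi t}m_\alpha(t)\,dt,\qquad P=\Phi(\theta\xi),\qquad\eta=\frac{f-P}{(1-p)P},\\
\Lambda=\Big\langle1-\frac{2f}{1+p}\Big\rangle,\qquad Q=\big\langle\eta^2P\tanh(\xi/2)\big\rangle .
\end{gathered}$$

**Lemma 2.** *If $\theta\ge1$, then $y\le0.712$ and*

$$0\le\eta\le0.67y,\quad(1-p)\eta\le0.477y,\quad Q\le0.203y^2,\quad\Lambda\ge0.266\sqrt\theta\,y^2 .$$

*If $\theta\le1$, then $y\le1.339$ and*

$$-0.655y\le\eta\le0,\qquad\Lambda-Q\ge(0.246\theta-0.075)y^2 .$$

*Proof.* Let $X_1$ be uniformly distributed between $\theta\alpha_*$ and $\alpha$, and let $X_2$ be uniformly distributed between $1$ and $\theta$. Then $X_1\le X_2$. Since $\beta(\alpha-\theta\alpha_*)=\theta-1$, comparing $m_\alpha(t)$ with $m_*(t/\theta)$ gives

$$f-P=\frac{\theta-1}{M\theta}\,\mathbb E\big[e^{-\xi X_1}-e^{-\xi X_2}\big].\tag{9}$$

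Moreover, (4) and $K(\alpha_*)=0$ give

$$\Lambda=\frac{2\beta}{M\theta}\int_{\alpha_*}^\alpha(\alpha-t)K'(t)\,dt=\frac M\beta\,\theta y^2\,\overline{K'},\tag{10}$$

where $\overline{K'}$ is the mean of $K'$ between $\alpha_*$ and $\alpha$ with weight $|\alpha-t|$. The identity $K(t)+K(t+1)=\sqrt t$ implies $K'(t)\ge1/(2\sqrt t)-0.3025$.

*The case $\theta\ge1$.* Here $X_1\ge\theta\alpha_*$ and $\mathbb E(X_2-X_1)\le1.407$. By Jensen's inequality, the expectation in (9) is at most

$$e^{-\xi\theta\alpha_*}\min\{1,\,1.407(1-p)\}.$$

Jensen's inequality also gives, for $x\ge0$,

$$M\Phi(x)e^{\alpha_*x}\ge1.338+0.126x+e^{-0.312x}\ge2.1 .$$

Both bounds on $\eta$ follow, and (8) gives the bound on $Q$.

By convexity, $\overline{K'}\ge K'(\bar t)$, where $\bar t=\alpha_*+M(\theta-1)/(3\beta)$. The function

$$\frac M\beta\sqrt\theta\,\Big(\frac1{2\sqrt{\bar t}}-0.3025\Big)$$

is concave in $\sqrt\theta$. Its values at $\theta=1$ and $\theta=\rho/M$ exceed $0.279$ and $0.266$, respectively. Together with (10), this bounds $\Lambda$.

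*The case $\theta\le1$.* Here $X_2-X_1\le1$, so the expectation in (9) is at most

$$\frac{1-p}{\theta\alpha_*}\int_0^{\theta\alpha_*}e^{-\xi t}dt\le\frac{(1-p)MP}{\rho\alpha_*}.$$

This proves the bound on $\eta$. Using it for one factor of $\eta$ in $Q$, and (9) for the other, gives

$$Q\le\frac{0.655y^2}M\,\mathbb E[K(X_2)-K(X_1)].$$

Concavity yields $\mathbb EK(X_2)\le K(1)-K'(1)(1-\theta)/2$. The function $\mathbb EK(X_1)$ is concave in $\theta$ and vanishes at $\theta=1$. At $\theta_0$ it is at least $-0.204$, since $K(t)\ge\sqrt t-K(1)-K'(1)t$. Consequently,

$$Q\le(0.164-0.057\theta)y^2 .$$

Put $\mu=\sqrt{\alpha/\alpha_*}\in[0,1]$. Direct integration gives $\overline{K'}\ge1.233-1.537\mu^2/(1+\mu)^2$. Also,

$$\theta=\theta_0+(1-\theta_0)\mu^2=\theta_0(1-\theta_0)(1+\mu)^2+\big(\theta_0-(1-\theta_0)\mu\big)^2,$$

and $\mu|\theta_0-(1-\theta_0)\mu|/(1+\mu)\le0.08$. Hence

$$\frac{\theta\mu^2}{(1+\mu)^2}\le\theta_0(\theta-\theta_0)+0.0064 .$$

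Substitution into (10) gives $\Lambda\ge(0.189\theta+0.089)y^2$. Subtracting the bound on $Q$ completes the proof. ∎

### C. Decrease over an excursion

The next lemma is the main estimate. It requires no knowledge of the motion before the excursion.

**Lemma 3.** *Let $v$ be $\varepsilon$-admissible on an excursion $(t,t+T)$, and let $\tau_+$ be a maximizer in (7) at time $t+T$. Then*

$$V(t+T)-V(t)\le-cT\big(T^{3/2}+\tau_+^{3/2}\big),$$

*where $c>0$ depends only on $\varepsilon$.*

*Proof.* Dilating time by $T$ multiplies $\tau$ by $T$ and $V$ by $T^{5/2}$. By this and by symmetry, assume that the excursion is $(0,1)$ and that $\sigma>0$ there. Then $v(t)=-m(1-t)$ with $1+\varepsilon\le m\le\rho-\varepsilon$.

Choose $\alpha$ with $\int m_\alpha=\int m=M\theta$, and let $f_m$ be defined like $f$, with $m$ in place of $m_\alpha$. Set

$$\begin{gathered}
\tau_-=\max\{\theta,\tau_+-3\},\qquad h=\tau_+-\tau_-\le3,\\
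r_\pm=\tau_\pm/\theta,\qquad R_\pm=R(\tau_\pm\xi),\qquad P_\pm=1/R_\pm .
\end{gathered}$$

The first bound in Lemma 1 implies $P_+\ge pP_-$. Together with the concavity of $1-e^{-x}$, it also gives

$$\frac{1-p^2R_+/R_-}{1-p^2}\ \begin{cases}\ge1-0.134h,&h\ge0,\\\le1-0.134h,&h\le0.\end{cases}\tag{11}$$

By the last bound in Lemma 1, $\xi^{-1/3}R'(\xi)$ is nonincreasing. Since either $r_-=1$ or $1\le r_-\le r_+$,

$$P^2(R_+-R_-)\le\theta\xi|\Phi'(\theta\xi)|\int_{r_-}^{r_+}s^{1/3}ds .\tag{12}$$

Finally, let $\omega=(1+p^\theta)^2/(1+p)^2$. Because $x/(e^x+1)\le0.28$, the function $\omega$ lies between $1$ and $\theta^{-0.56}$. By scaling,

$$\Big\langle\frac{\theta\xi|\Phi'(\theta\xi)|}{\omega(1+p)^2}\Big\rangle=\psi\sqrt\theta .\tag{13}$$

*Step 1: elimination of the past.* Write $Z=z(\xi,0)/(M\theta)$ and $W=-z(\xi,1)/(M\theta)$. Then $W=f_m-pZ$, and in particular $Z(0)+W(0)=1$. Since $\sigma$ vanishes at both ends, (6) gives

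$$\langle Z(0)-Z\rangle=\langle W(0)-W\rangle=0 .$$

Thus $\langle(W(0)-W)^2-(Z(0)-Z)^2\rangle$ does not change when $Z(0)$ and $W(0)$ are replaced by $1+\gamma$ and $-\gamma$, for any $\gamma$. Therefore

$$\frac{V_{\tau_+}(1)-V_{\tau_-}(0)}{(M\theta)^2}=\big\langle R_+W^2-R_-Z^2+2Z-1+2\gamma(Z+W-1)\big\rangle .\tag{14}$$

For each $\xi$, the integrand is a concave quadratic in $Z$. Its maximum is

$$F(f_m)=\frac{[f_m-pP_-+\gamma(P_+-pP_-)]^2}{P_+-p^2P_-}+\gamma^2(1-P_+)-(1+\gamma)^2(1-P_-).\tag{15}$$

*Step 2: reduction to two levels.* Below, $\gamma\ge0$ is chosen in terms of $\theta$ and $\tau_+$ only. The square bracket in (15) is then nonnegative, since $f_m\ge p$. Moreover,

$$f-f_m=\frac1{M\theta}\int_0^1(m_\alpha-m)(e^{-\xi t}-e^{-\xi\alpha})\,dt\ge\frac\varepsilon\rho\int_0^1|e^{-\xi t}-e^{-\xi\alpha}|\,dt .$$

The denominator in (15) is at most one, so $\langle F(f)-F(f_m)\rangle\ge\langle(f-f_m)^2\rangle\ge c$. By (7),

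$$V(1)-V(0)\le(M\theta)^2(\Delta-c),\qquad\Delta:=\langle F(f)\rangle-\psi\sqrt\theta\int_{r_-}^{r_+}s^{3/2}ds .$$

It remains to prove that $\Delta\le0$ when $\tau_+\le\theta+3$, and that $\Delta\le-cr_-^{3/2}$ otherwise.

When $\tau_+\le\theta+3$, one has $r_-=1$ and $r_+\le8.02$. In this situation, write

$$g=\int_1^{r_+}s^{1/3}ds,\qquad G=\int_1^{r_+}s^{3/2}ds=\tfrac25\big[(1+\tfrac43g)^{15/8}-1\big].$$

The second derivative of $G$ with respect to $g$ is decreasing, and hence so is $(G-g)/g^2$. Evaluating this quotient at $r_+=1$ and at $r_+=8.02$ gives

$$\begin{aligned}
G&\ge g+\tfrac7{12}g^2,&|h|&\le\tfrac43\theta|g|&&\text{if }h\le0,\\
G&\ge g+0.47g^2,&h&\le\theta g&&\text{if }h\ge0,
\end{aligned}\tag{16}$$

where the bounds on $h=\theta(r_+-1)$ follow directly from the definition of $g$.

*Step 3: either $\tau_+\le\theta$, or $\theta\le1$ and $\tau_+\le\theta+3$.* Take $\gamma=0$. Here $P_-=P$ and $f-pP=(1-p)(1+\eta)P$. If $P_+$ is replaced by $P$ in (15), the integral of $F(f)$ equals $Q-\Lambda$. Restoring $P_+$ adds

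$$\frac{(1+\eta)^2P^2(R_+-R_-)}{(1+p)^2}\cdot\frac{1-p^2}{1-p^2R_+/R_-}$$

to the integrand. By (11)–(13),

$$\Delta\le Q-\Lambda+\sqrt\theta\,J,\qquad J=\psi\Big[\frac{bg}{1-0.134h}-G\Big].\tag{17}$$

Here $b>0$ is a lower bound of $(1+\eta)^2\omega$ if $h\le0$, and an upper bound if $h\ge0$.

For $h\le0$, using (16) and completing the square give

$$J\le\frac{\psi(1-b)^2}{4(0.583-0.179\theta b)} .$$

If $\theta\ge1$, take $b=\theta^{-0.56}$. Then $1-b\le0.71y$ and $\theta b\le1.73$, so $J\le0.059y^2$. Since $0.203+0.059<0.266$, Lemma 2 gives $\Delta\le0$.

If $\theta\le1$, take $b=(1-0.655y)^2$. With $Y=2-0.655y$, this yields

$$J\le0.0335\,Y^2y^2 .\tag{18}$$

For $h\ge0$ and $\theta\le1$, take $b=\theta^{-0.56}\le1+0.56y$. Now $\theta b\le1$ and $(1-0.134h)^{-1}\le1+0.225h$, so

$$J\le\psi(0.56yg-0.245g^2)\le0.041y^2 .$$

As $Y^2\ge1.26$, the bound (18) holds again.

By Lemma 2, both cases with $\theta\le1$ now follow from

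$$0.0335\sqrt\theta\,Y^2\le0.246\theta-0.075,\qquad\theta_0\le\theta\le1 .$$

At $\theta_0$, the left side is below $0.028$ and the right side is above $0.030$. Since $Y\le2$ and $Y/\theta\le2.7$, the derivative of the left side satisfies

$$0.0335\,\frac Y\theta\Big(\frac{Y\sqrt\theta}2+\frac{1.31}{\sqrt\theta}\Big)\le0.0335\cdot2.7\cdot2.66<0.246 .$$

This proves the required inequality.

*Step 4: a bound for the remaining cases.* In these cases, $0\le h\le3$. Expanding the quadratic in (14), with $f$ in place of $f_m$, about $Z=f/(1+p)$ gives a second expression for its maximum:

$$F(f)=\frac{(R_+-R_-)f^2}{(1+p)^2}+(1+2\gamma)\Big(\frac{2f}{1+p}-1\Big)+\frac{(1-p)^2(B-\gamma)^2}{R_--p^2R_+},$$

where

$$B=\eta+\frac{(R_--R(\theta\xi))f}{1-p}+\frac{p(R_+-R_-)f}{1-p^2}.$$

One has $R'\le M/\rho$, $f\le\min\{1,\rho(1-p)/(M\theta\xi)\}$ and $\xi p/(1-p^2)\le\frac12$. Therefore

$$\eta\le B\le\eta+r_--1+0.145h .\tag{19}$$

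Suppose that $B$ takes its values in an interval of length $A$, and let $\gamma$ be the midpoint of that interval. By (11)–(13),

$$\Delta\le\psi\sqrt\theta\int_{r_-}^{r_+}(bs^{1/3}-s^{3/2})\,ds-(1+2\gamma)\Lambda+\frac{A^2\Theta(\tau_-)}{4\cdot0.598}.\tag{20}$$

Now $b$ is an upper bound of $(1+(1-p)\eta)^2\omega$. By Lemma 2, one may take $b=1+1.12y$ for $\theta\ge1$ and $b=1+0.56y$ for $\theta\le1$.

*Step 5: $\theta\ge1$ and $\theta\le\tau_+\le\theta+3$.* By (16) and (19), $B$ lies in $[0,A]$ with $A=0.67y+0.145\theta g$. Insert (8), (16) and Lemma 2 into (20), and use $\theta y=\theta-1$. The result is

$$\begin{aligned}
\frac\Delta{\sqrt\theta}\le{}&-\big[0.266(1+0.67y)-0.085\theta^{-1/2}\big]y^2-\big[0.0587-0.004\theta^{3/2}\big]g^2\\
&+\big[0.1412+0.0368\sqrt\theta-0.0385(\theta-1)\big]yg .
\end{aligned}$$

The last bracket is at most $0.178$. For $\theta\le3/2$, the first two brackets are at least $0.181$ and $0.051$. For $\theta\ge3/2$, they are at least $0.255$ and $0.032$. In both cases, four times their product exceeds $0.178^2$, so $\Delta\le0$.

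*Step 6: $\tau_+>\theta+3$.* Here $h=3$. Write $r=r_-\ge1$ and $\bar r=r+1.5/\theta$. The integrand in (20) is concave, so the midpoint bound and (8) give

$$\frac{\sqrt\theta\,\Delta}{3\psi}\le b\bar r^{1/3}-\bar r^{3/2}+\frac{0.976A^2}{\sqrt r}-\frac{(1+2\gamma)\sqrt\theta\,\Lambda}{3\psi}.\tag{21}$$

For $\theta\le1$, use the interval $[-0.655y,r]$. Its midpoint is positive and $A=r+0.655y$. Since $\bar r=r+1.5(1+y)$, one has $\bar r-b\ge A$ and $r\bar r\ge A^2$. Hence

$$\bar r^{3/2}-b\bar r^{1/3}\ge\sqrt{\bar r}\,(\bar r-b)\ge A^2/\sqrt r .$$

The right side of (21) is thus at most $-0.024r^{3/2}$.

For $\theta\ge1$, use $[0,A]$ with $A=r-1+a$, where $a=0.435+0.67y$. Then

$$\begin{gathered}
A^2\le r(r-1+a^2),\qquad1+A\ge1.435\sqrt r,\\
\bar r^{3/2}\ge\sqrt r\,[r+2.25(1-y)],\qquad\bar r^{1/3}\le\sqrt r\,(1.5-0.5y).
\end{gathered}$$

Since $1.435\cdot0.266>3\psi$, the right side of (21) is at most

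$$\sqrt r\,\Big[-0.024(r-1)-1.56+4.02y-\frac{y^2}{1-y}\Big].$$

The polynomial $5.02y^2-5.57y+1.55$ has a negative discriminant, so $y^2/(1-y)\ge4.02y-1.55$. The last expression is therefore at most $-0.01r^{3/2}$. All cases are now covered. ∎

### D. Decrease on the sliding set

**Lemma 4.** *At almost every time at which $\sigma=0$ and $|v|\le\rho$, one has $\dot V\le-c\tau^{3/2}$ for every maximizer $\tau$ in (7).*

*Proof.* Almost every such time $t$ is a Lebesgue point of $v$ at which $\dot\sigma=0$ and $V$ is differentiable. If $\tau=0$, optimality gives $\langle\xi z^2\rangle=0$. Then $V=0$, and hence $\dot V=0$.

Let $\tau>0$. Evaluate the bracket in (7) at time $t+s$ with parameter $\tau+3s$. This function of $s$ touches $V(t+s)$ from below at $s=0$, so the derivatives agree there. With $R$ and $R'$ evaluated at $\tau\xi$,

$$\dot V=\Big\langle\xi\Big[2\Big(\frac{R-1}\xi v+z_0\Big)z-(2R-3R')z^2\Big]\Big\rangle-3M^2\psi\tau^{3/2}.$$

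By (6), $\langle\xi z\rangle=0$, so $z_0$ may be replaced by $-M\tau v/(2\rho)$. By Lemma 1, the inner parenthesis then has modulus at most $M\tau/2$, and $2R-3R'\ge1.196R$. Maximizing over $z$ and using (8) gives

$$\dot V\le M^2\tau^{3/2}(0.366-3\psi).$$

Since $3\psi>0.375$, the claim follows. ∎

## V. TRACKING ABOVE THE THRESHOLD

### A. The semi-infinite rod

No smallness assumption is needed for the principal part.

**Theorem 2.** *For $\varepsilon>0$ and $v_M\ge\rho$, there is a constant $C$ with the following property. Let $\sigma=Iv$ with $|v|\le v_M$. Suppose that $|\sigma|\le\ell^{3/2}$ up to time $t_1$ for some $\ell>0$, and that $v$ is $\varepsilon$-admissible on $(t_1,t_2)$. Then*

$$|\sigma|\le C\ell^{3/2},\qquad|\dot\sigma|\le C\ell^{1/2}\qquad\text{up to time }t_2 .\tag{22}$$

*If $t_2=\infty$, then $\sigma(t)=0$ for all $t\ge t_1+C\ell$.*

*Proof.* By scaling, take $\ell=1$. If $t_2<\infty$, continue $v$ after $t_2$ as $-(1+\varepsilon)\operatorname{sign}\sigma$ until $\sigma$ vanishes.

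*Boundedness.* The transfer function from $\sigma$ to $z_0-z$ is $\xi\sqrt s/(s+\xi)$. For $\xi=1$, its kernel is $O(t^{-1/2})$ at zero and $O(t^{-3/2})$ at infinity. By scaling, the $L_1$ norm of the kernel is $C\sqrt\xi$. Also $|z|\le v_M/\xi$. Hence, as long as $|\sigma|\le C$,

$$|z_0-z|\le C\sqrt\xi,\qquad|z|\le\frac C{1+\xi},\qquad|\dot\sigma|+V\le C .\tag{23}$$

If $\sigma\ne0$ on $(t_1,t_1+T)$, then (5) and (6) give

$$0\le\tfrac{\sqrt\pi}2|\sigma(t_1+T)|\le C+C\sqrt T-\tfrac23T^{3/2}.$$

Thus $\sigma$ has a zero $t_1'\in[t_1,t_1+C]$, and $V(t_1')\le C$. The same argument shows that every later excursion is finite.

Since $V$ is locally Lipschitz, its increment between two zeros of $\sigma$ is the sum of its increments over the excursions and the integral of $\dot V$ over the zero set. By Lemmas 3 and 4, $V$ is nonincreasing along the zeros after $t_1'$. An excursion $(t,t+T)$ moreover satisfies $cT^{5/2}\le V(t)$.

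The function $\dot\sigma$ is Hölder continuous with exponent $1/2$ and constant $Cv_M$, and it vanishes somewhere in each excursion. So on $(t,t+T)$,

$$|\sigma|\le CT^{3/2}\le CV(t)^{3/5}.\tag{24}$$

This proves (22), and (23) holds throughout.

*Uniform decay.* Let $t_2=\infty$. At a maximizer $\tau$, optimality and $\inf R'>0$ give $\langle\xi z^2\rangle\le C\tau^{3/2}$. If $\tau>0$, then $z^2\le C\tau$ for some $\xi\in(0,\tau)$, so $z_0^2\le C\tau$ by (23). Splitting the integral defining $V_0$ at $\xi=\tau$ gives $V_0\le C\sqrt\tau$. Hence $V\le C(\sqrt\tau+\tau^{5/2})$, which also holds for $\tau=0$.

As $V$ is bounded, it follows that $\tau^{3/2}\ge cV^3$. Lemmas 3 and 4 then imply, for every zero $t>t_1'$,

$$c(t-t_1')V(t)^3\le V(t_1')\le C .$$

By (24), there is $N=N(\varepsilon,v_M)$ such that $|\sigma|\le1/8$ after time $t_1+N$.

*Finite-time convergence.* For $a\ge1$, let $\chi$ increase smoothly from $0$ to $1$ on $[t_1+N,t_1+N+a]$, with $|\chi^{(j)}|\le Ca^{-j}$ for $j=1,2$. Marchaud's formula gives

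$$\partial^{3/2}(\chi\sigma)-\chi v=\frac1{2\sqrt\pi}\int_0^\infty\frac{\chi(t)-\chi(t-s)}{s^{3/2}}\,\dot\sigma(t-s)\,ds+\partial^{1/2}(\dot\chi\sigma).$$

By (22), the right side is $O(a^{-1/2})$ uniformly in time. Thus $\chi\sigma$ satisfies the hypotheses with $\ell=1/4$ and starting time $t_1+N+a$. The parameters $\varepsilon$ and $v_M$ deteriorate by at most $Ca^{-1/2}$.

Fix all constants for the parameters $\varepsilon/2$ and $v_M+\varepsilon$, and repeat this step at successive scales with $a_j=2^ja_0$. For large $a_0$, the total deterioration is below $\varepsilon/2$. The total elapsed time is $\sum_j(N+a_j)4^{-j}\le C$. After this time, $|\sigma|\le8^{-j}$ for every $j$. ∎

### B. The finite rod

Near the origin, the PI terms and the effect of the insulated end fit within the margin $\varepsilon$.

**Theorem 3.** *Let $\lambda_3>\kappa_*L$, and let $\lambda_1,\lambda_2>0$ be arbitrary. For any $t_s>0$ and $\Gamma_1>0$, there is $\Gamma_0>0$ such that every solution of (1) with $\Gamma(0)\le\Gamma_0$ satisfies*

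$$\sigma(t)=0\quad(t\ge t_s),\qquad\Gamma(t)\le\Gamma_1e^{-d\pi^2t/(4D^2)}\quad(t\ge0),$$

*for every disturbance with $|\dot\varphi|\le L$. The output error $\tilde u(0,t)$ decays at the same exponential rate.*

*Proof.* Multiply the state by a constant so that $\lambda_3-L\ge1+2\varepsilon$ and $\lambda_3+L\le\rho-2\varepsilon$ for some $\varepsilon>0$. Write $\sigma=\sigma_0+\sigma_w$, where $\sigma_0$ is the free linear response and $\sigma_w$ is the response to $w$ from rest.

For $\ell\in(0,1)$, take a smooth $\chi$ that equals $0$ for $t\le\ell/2$ and $1$ for $t\ge\ell$. Set $\bar\sigma=\chi\sigma_0+\sigma_w$, so that $\bar\sigma=\sigma$ after time $\ell$. By analyticity and stability of the linear semigroup, $\chi\sigma_0$ and its first two derivatives are bounded by $C_\ell\Gamma(0)$. By (2), $\bar\sigma=Iv$ with

$$|v(t)-w(t)|\le E(t):=C_\ell\Gamma(0)+C\sup_{s\le t}\big(|\bar\sigma(s)|+|\dot{\bar\sigma}(s)|\big),$$

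where $C$ does not depend on $\ell$. Choose $\Gamma_0\le\ell$ with $C_\ell\Gamma_0\le\varepsilon/2$.

Suppose that the continuous function $E$ first reaches $\varepsilon$ at a time $t_2$. Before that time, $|v|\le\rho$, and $v$ is $\varepsilon$-admissible after $\ell$. Up to time $\min\{\ell,t_2\}$, direct integration gives $|\bar\sigma|\le(4\ell)^{3/2}$ and $|\dot{\bar\sigma}|\le C\sqrt\ell$. Together with (22), this yields

$$E(t_2)\le\varepsilon/2+C\sqrt\ell,$$

which is a contradiction for small $\ell$.

Thus $v$ is $\varepsilon$-admissible on $(\ell,\infty)$, and Theorem 2 gives $\sigma=0$ after a time $t_3\le C\ell$. Since $w$ is bounded, the linear equations give $\Gamma(t)\le C(\Gamma(0)+t)\le C\ell$ on $[0,t_3+\ell]$.

After $t_3$, the error solves the heat equation with $\tilde u_x(0,t)=\tilde u(1,t)=0$, and $\delta=\tilde u_x(1,t)$. Its eigenfunction expansion gives

$$\Gamma(t)+|\tilde u(0,t)|\le C\big(1+(t-t_3)^{-3/4}\big)e^{-\pi^2(t-t_3)/4}\,\|\tilde u(\cdot,t_3)\| .$$

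Using this bound for $t\ge t_3+\ell$ shows that $\Gamma(t)\le C\ell^{1/4}e^{-\pi^2t/4}$ for all $t\ge0$. It remains to take $\ell$ small and return to the original units. ∎

## VI. CONCLUSIONS

The gain threshold for local robust tracking under the discontinuous integral boundary law of [1] is $\lambda_3=\kappa_*L$, with $\kappa_*\approx1.2814$. No choice of the PI gains lowers it. Above it, arbitrary positive PI gains give finite-time sliding and exponential decay from sufficiently small initial errors. The critical motion is a symmetric periodic oscillation in which the disturbance assists the relay during the last $18.8\%$ of each half-cycle. Two questions remain open for the finite rod: the behaviour at $\lambda_3=\kappa_*L$, and the range of PI gains for which convergence above the threshold is global.
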